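# THE COST OF EFFICIENCY FOR SHIFT INVARIANT DENSITY ESTIMATORS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study density estimators on $\mathbb R^d$, $d\ge2$, with nonnegative shift invariant kernels of polynomial order two. The *cost* $(u,v)$ bounds the mean numbers of coefficients changed by one observation and read by one evaluation. The *loss* is the factor by which the sample must grow to match the optimal AMISE of the Epanechnikov estimator. For nonnegative generators, $u\ge1$ and $v\ge\binom{d+2}2$, we determine the least loss up to a power of $d$, for every density in $W_2^2$. It is $2^{d/2+o(d)}$ at subexponential cost, and bounded loss costs $uv=d^{d/2+o(d)}$. With two pairs of signed generators, bounded loss costs $uv=e^{O(d)}(\log d)^d$, and this order is also sharp.

2020 *Mathematics Subject Classification*: 62G07, 62G20, 41A36, 41A63.

*Key words and phrases*: shift invariant operators, AMISE, Epanechnikov kernel, optimal transport, random lattices.

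**1. Cost and loss.** Throughout, $d\ge2$, $I=[0,1)^d$, and $C,c$ are positive absolute constants which may change from line to line. Let $F_j,G_j:\mathbb R^d\to\mathbb R$, $1\le j\le m$, be bounded measurable functions with exponential decay. They are the *generators* of the kernel
$$K(x,y)=\sum_{j=1}^m\sum_{\alpha\in\mathbb Z^d}F_j(y-\alpha)G_j(x-\alpha).\tag{1}$$
We call $K$ *admissible* if $K\ge0$ and, for almost every $x$,
$$\int K(x,y)\,dy=1,\qquad\int(y-x)K(x,y)\,dy=0.$$
Thus $K$ has polynomial order two, the highest possible for a nonnegative kernel. We say that $K$ *preserves mass* if $\int K(x,y)\,dx=1$ for almost every $y$.

Let $X_1,\dots,X_n$ be a sample from a density $f\in W_2^2(\mathbb R^d)$. For an invertible bandwidth matrix $H$, the estimator is
$$f_{H,n}(x)=\frac1{n|\det H|}\sum_{i=1}^nK(H^{-1}x,H^{-1}X_i).$$
It is stored as the array of coefficients $\sum_iF_j(H^{-1}X_i-\alpha)$. A new observation changes the coefficients at which $F_j$ is nonzero, and an evaluation reads those at which $G_j$ is nonzero. For $u,v\ge1$ we say that $K$ has *cost* $(u,v)$ if
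$$\sum_j|\{F_j\ne0\}|\le u,\qquad\sum_j|\{G_j\ne0\}|\le v.$$
These sums of Lebesgue measures are the averages of the two counts over a period. For compactly supported generators, the Mazur–Orlicz theorem [MO] shows that they are also the limiting expected counts at a random point with any density, as the bandwidth is scaled to zero.

Familiar admissible kernels with $m=1$ are those of:

• the multilinear frequency polygon (cf. [Sc]), of cost $(1,2^d)$;

• the Ciesielski–Durrmeyer operator [C] with tensor product B-splines of order $r\ge2$, of cost $(r^d,r^d)$.

Put
$$V=\int_I\int_{\mathbb R^d}K(x,y)^2\,dy\,dx,\qquad M(x)=\int(y-x)(y-x)^TK(x,y)\,dy,$$
$$\beta_f(\Sigma)=\int(\operatorname{tr}\Sigma D^2f)^2=(2\pi)^{-d}\int(\xi\cdot\Sigma\xi)^2|\hat f(\xi)|^2\,d\xi.$$
Dziedziul [Dz, Theorems 1.3 and 1.4] obtained the formula
$$\mathrm{AMISE}_K(H)=\frac V{n|\det H|}+\frac14\int_I\beta_f(HM(x)H^T)\,dx.\tag{2}$$
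He treats $m=1$ and scalar $H$. His proofs apply to every $m$, and a linear substitution covers the multiples of any fixed matrix. For $m=1$ he also showed that, with $\breve F(x)=F(-x)$,
$$V=V(F,G):=\sum_\alpha(F*\breve F)(\alpha)\,(G*\breve G)(\alpha).\tag{3}$$

We ask which generators minimize (2) at a given cost. The benchmark is the Epanechnikov density $\mathcal E$, proportional to $(d+4-|x|^2)_+$ (see [E], [De]). It has identity covariance, and its AMISE is (2) with $M=\mathrm{Id}$ and with $V$ replaced by
$$c_d=\|\mathcal E\|_2^2=\frac{2(d+2)}{\omega_d(d+4)^{1+d/2}},\qquad(2\pi e)^{-d/2}\le c_d\le\sqrt d\,(2\pi e)^{-d/2}.\tag{4}$$
Here $\omega_d$ is the volume of the unit ball, and the bounds follow from Stirling's formula. The *loss* of $K$ is
$$L(K,f)=\Big(\frac{\inf_H\mathrm{AMISE}_K(H)}{\inf_H\mathrm{AMISE}_{\mathcal E}(H)}\Big)^{(d+4)/4}.$$
Both infima are proportional to $n^{-4/(d+4)}$. Hence $K$ needs $Ln$ observations to reach the AMISE that $\mathcal E$ reaches with $n$.

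Our main result (Theorems 2.1 and 2.2) concerns nonnegative generators. For $v\ge\binom{d+2}2$ the least loss equals, up to a power of $d$,
$$\mathcal L_d(u,v)=\max\big\{u^{-2/d}+v^{-2/d},\ \Theta\big((uv)^{1/d}\big)\big\}^{d/2},\tag{5}$$
where
$$\Theta(P)=\max_{0\le\rho\le1}\big[(1-\rho^2)^2+2\rho/P\big].$$
Section 3 treats generators of either sign.

The accuracy and complexity of particular binning schemes were analysed in [HW] and [Ho]. High-dimensional tradeoffs for different problems, approximate kernel summation and near neighbour search, appear in [CS] and [ALRW]. We know of no earlier lower bound for the AMISE in terms of cost that holds for all generators.

Set
$$\bar M=\int_IM(x)\,dx,\qquad\sigma^2=(\det\bar M)^{1/d},\qquad\lambda=\sqrt{2\pi e}\;\sigma V^{1/d}.$$

LEMMA 1.1. *Let $K$ be admissible and let $f\in W_2^2$ be a density. Then*
$$L(K,f)\ge V\sigma^d/c_d\ge d^{-1/2}\lambda^d.\tag{6}$$
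*If $\Sigma$ is positive definite and $\int_I(\theta\cdot M(x)\theta)^2dx\le(\theta\cdot\Sigma\theta)^2$ for all $\theta\in\mathbb R^d$, then*
$$L(K,f)\le V(\det\Sigma)^{1/2}/c_d.\tag{7}$$

*Proof.* Let $\beta_*$ be the infimum of $\beta_f(HH^T)$ over $|\det H|=1$. It is positive, since $|\hat f|\ge1/2$ near zero and $\operatorname{tr}HH^T\ge d$. Minimizing (2) over scalar multiples gives
$$L=\frac V{c_d}\Big(\frac1{\beta_*}\inf_{|\det H|=1}\int_I\beta_f(HM(x)H^T)\,dx\Big)^{d/4}.$$
By the Fourier form of $\beta_f$, the integral is at least $\beta_f(H\bar MH^T)$ and at most $\beta_f(H\Sigma H^T)$. Their infima are $\sigma^4\beta_*$ and $(\det\Sigma)^{2/d}\beta_*$. Now use (4). ∎

A volume preserving linear substitution does not change $V$, $\sigma$, the cost or the loss. We may therefore replace $\mathbb Z^d$ by any lattice of covolume one, with $I$ a fundamental cell. In lower bounds we assume that $\bar M=\sigma^2\mathrm{Id}$.

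The averaged kernel
$$k(z)=\int_IK(x,x+z)\,dx=\sum_j\int G_j(x)F_j(x+z)\,dx$$
is a bounded probability density with second moment matrix $\bar M$, and $\|k\|_2^2\le V$.

Write $\operatorname{ent}\varphi=-\int\varphi\log\varphi$. If a probability density $\varphi$ has second moment $ds^2$ about some point, then
$$\|\varphi\|_2^{-2}\le e^{\operatorname{ent}\varphi}\le(2\pi e\,s^2)^{d/2},\qquad s^d\|\varphi\|_2^2\ge c_d.\tag{8}$$
These are Jensen's inequality and the extremal properties of the Gaussian and Epanechnikov densities. Applied to $k$, they give $\lambda\ge1$.

**2. Nonnegative generators.** The following bound does not depend on the number of generators.

THEOREM 2.1. *Let $K$ be admissible, of cost $(u,v)$, with all $F_j,G_j\ge0$. For every density $f\in W_2^2$,*
$$L(K,f)\ge(u^{-2/d}+v^{-2/d})^{d/2}\quad\text{and}\quad L(K,f)\ge d^{-1/2}\mathcal L_d(u,v).$$

*Proof.* Discard null generators and write $F_j(y)G_j(x)=w_j\varphi_j(y)\psi_j(x)$ with probability densities $\varphi_j,\psi_j$. Then $\sum w_j=1$. Put
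$$a_j=\|\varphi_j\|_2^{-2},\quad b_j=\|\psi_j\|_2^{-2},\quad A^d=\prod a_j^{w_j},\quad B^d=\prod b_j^{w_j},\quad W=\prod w_j^{w_j}.$$
The Cauchy–Schwarz inequality and the inequality of means give $u\ge\sum a_j\ge A^d/W$, and likewise $v\ge B^d/W$. Dropping the mixed terms in $K^2$ gives
$$V\ge\sum_j\frac{w_j^2}{a_jb_j}\ge\frac W{(AB)^d}.$$
Hence
$$VA^d\ge1/v,\qquad VB^d\ge1/u.\tag{9}$$

Let $J=j$ with probability $w_j$. Given $J=j$, let $X\sim\psi_j$ and $Y\sim\varphi_j$ be independent. Then $Y-X$ has density $k$. By conditional independence and (8),
$$\sigma^2=\frac1dE|Y-X|^2\ge c_d^{2/d}\sum_jw_j(a_j^{2/d}+b_j^{2/d})\ge c_d^{2/d}(A^2+B^2).$$
Together with (9) and (6), this proves the first assertion.

For the second, fix $0\le\rho<1$. Given $J=j$, let $(X',Y')$ be the coupling of $\psi_j$ and $\varphi_j$ from Lemma 2.1 below. That lemma, (8) and the inequality of means yield
$$\frac{2\pi e}dE|Y'-X'|^2\le2\pi e\sigma^2-2\rho AB.$$
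Relative entropy does not increase under measurable maps. So $Y'-X'$ has a density $k'$ with
$$\Delta:=\int k'\log(k'/k)\le-\tfrac d2\log(1-\rho^2).$$
By Jensen's inequality and (8),
$$V\ge\int_{k'>0}k'\,\frac{k^2}{k'}\ge e^{-2\Delta-\operatorname{ent}k'}\ge\frac{(1-\rho^2)^d}{(2\pi e\sigma^2-2\rho AB)^{d/2}}.$$
Rearranging and using (9), we obtain
$$\lambda^2\ge(1-\rho^2)^2+2\rho V^{2/d}AB\ge(1-\rho^2)^2+2\rho(uv)^{-1/d}.$$
Take the supremum over $\rho$ and apply (6). ∎

When one density is Gaussian, the next lemma is a form of the transport inequality of Bai, Wu and Özgür [BWO]. Related entropy inequalities are proved in [AC].

LEMMA 2.1. *Let $\varphi_1,\varphi_2$ be bounded densities with finite second moments, and let $0\le\rho<1$. There are random vectors $Y_i\sim\varphi_i$ with mutual information at most $-\frac d2\log(1-\rho^2)$ such that*
$$E(Y_1\cdot Y_2)-EY_1\cdot EY_2\ge\frac{\rho d}{2\pi e}\exp\frac{\operatorname{ent}\varphi_1+\operatorname{ent}\varphi_2}d.$$

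*Proof.* Let $Z$ be standard Gaussian. By the theorems of Brenier and McCann [V, Theorems 2.12 and 4.8], there is a gradient $T_i$ of a convex function with $T_i(Z)\sim\varphi_i$. Its derivative $DT_i\ge0$ exists almost everywhere and satisfies the change of variables equation. Thus
$$E\log\det DT_i(Z)=\operatorname{ent}\varphi_i-\tfrac d2\log(2\pi e).\tag{10}$$
Let $Z_1,Z_2$ be jointly Gaussian, each standard, with cross covariance $s\,\mathrm{Id}$. Put $\gamma(s)=E(T_1(Z_1)\cdot T_2(Z_2))$. We take $Y_i=T_i(Z_i)$ with $s=\rho$, which gives the bound on the information.

For $0<s=r^2<1$, let $P_rT(z)=ET(rz+\sqrt{1-r^2}\,Z)$. Expansion in Hermite polynomials shows that
$$s\gamma'(s)=E\operatorname{tr}\big[D(P_rT_1)(Z)\,D(P_rT_2)(Z)\big].$$
Both matrices are symmetric. Since $T_i$ is monotone, Fatou's lemma applied to directional difference quotients gives $D(P_rT_i)\ge rP_r(DT_i)\ge0$. Therefore
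$$\gamma'(s)\ge E\operatorname{tr}[DT_1(Z_1)DT_2(Z_2)]\ge d\,E\big[(\det DT_1(Z_1)\det DT_2(Z_2))^{1/d}\big].$$
Apply Jensen's inequality and (10), and integrate over $0<s<\rho$. ∎

A single pair of generators attains the bound up to a power of $d$, even when cost is counted in the worst case.

THEOREM 2.2. *Let $u\ge1$ and $v\ge\binom{d+2}2$. There is an admissible, mass preserving kernel with $m=1$ and compactly supported $F,G\ge0$ such that*
$$L(K,f)\le d^C\mathcal L_d(u,v)$$
*for all densities $f\in W_2^2$. At each point at most $u$ shifts of $F$ and at most $v$ shifts of $G$ are nonzero.*

*Proof. Step 1: the shapes.* Lemma 2.2 below supplies sets $\mathcal A,\mathcal B$, each a centred ball or a product of two centred balls, with volumes
$$d^{-C}\le a\le d^Cu,\qquad d^{-C}\le b\le d^Cv.\tag{11}$$
Their uniform densities $\varphi,\psi$ and covariance matrices $\Sigma_1,\Sigma_2$ satisfy
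$$\|\varphi*\psi\|_2^2\le\frac{d^C}{ab},\qquad\det(\Sigma_1+\Sigma_2)^{1/2}\le d^Cab\,c_d\,\mathcal L_d(u,v).\tag{12}$$
Put $N=2500(d+5)^{10}$. Dilate the sets so that their volumes become $\max\{N,\min\{a,u/2\}\}$ and $\max\{N,\min\{b,v/2\}\}$, and keep the notation. The dilation factors satisfy $t_i^{\pm d}\le d^C$. Comparison with a common dilation by $\max t_i$ shows that (12) persists.

*Step 2: the lattice.* We use the fact that a random lattice covers space almost evenly (cf. [ORW]). Let $p(z)=(1,\Sigma_2^{-1/2}z)\in\mathbb R^{d+1}$. Then $\int\psi pp^T=\mathrm{Id}$, and $|p|^2\le d+5$ on $\mathcal B$. For a lattice $\Lambda$ of covolume one, put
$$\Xi(x)=\sum_{\alpha\in\Lambda}(\psi pp^T)(x-\alpha).$$
Siegel's theorem [Si] states that $\sum_{\alpha\in\Lambda\setminus0}\chi(\alpha)$ has mean $\int\chi$ under the invariant probability measure on such lattices. Applied to autocorrelations and to (3), it gives
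$$E\int_I\|\Xi-\mathrm{Id}\|_{HS}^2=\int\psi^2|p|^4\le\frac{(d+5)^2}b,\qquad EV(\varphi,\psi)=\frac1{ab}+\|\varphi*\psi\|_2^2.$$
The first formula has an analogue for $\varphi$. Fix $\Lambda$ for which each of these three nonnegative quantities is at most four times its mean.

*Step 3: exact reproduction.* Call $x$ *good* if $\|\Xi(x)-\mathrm{Id}\|_{HS}\le(d+5)^{-2}$. The bad points of $I$ have measure
$$\delta_G\le4(d+5)^6/b\le(25(d+5)^2)^{-2}.$$
At good points we use the local linear weights
$$G(x-\alpha)=\psi(x-\alpha)\,p(0)^T\Xi(x)^{-1}p(x-\alpha).\tag{13}$$
They satisfy
$$\sum_\alpha G(x-\alpha)=1,\qquad\sum_\alpha(x-\alpha)G(x-\alpha)=0.\tag{14}$$
The correcting factor in (13) differs from $1$ by at most $2\|\Xi-\mathrm{Id}\|\,|p|\le1/d$. At most $2b$ weights are nonzero.

Good points lie in $\Lambda+\mathcal B$ and fill more than half of $I$. Hence every point is a sum of two good points, and $\Lambda+2\mathcal B=\mathbb R^d$. It follows that every $x$ lies in the convex hull of $\Lambda\cap(x+5\mathcal B)$. Indeed, if $z$ maximizes $\theta\cdot z$ on $\mathcal B$, with $\theta\neq0$, then a lattice point $\alpha\in x+3z+2\mathcal B$ has $\theta\cdot(\alpha-x)>0$.

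At a bad point, let $G(x-\alpha)$ be the barycentric coordinates of $x$ in a simplex with vertices in $\Lambda\cap(x+5\mathcal B)$. For $x\in I$ take the first suitable simplex in a fixed finite list, which makes the choice measurable. Now (14) holds everywhere.

Put $M_G(x)=\sum_\alpha G(x-\alpha)(x-\alpha)(x-\alpha)^T$. We have $M_G\le(1+3/d)\Sigma_2$ at good points and $M_G\le25(d+4)\Sigma_2$ at bad points. Thus
$$\|\theta\cdot M_G\theta\|_{L^2(I)}\le(1+4/d)\,\theta\cdot\Sigma_2\theta.$$
Construct $F$ from $\varphi$ in the same way. The resulting kernel is admissible and preserves mass, and $M(x)=M_G(x)+\int_IM_F$. So (7) applies with $\Sigma=(1+4/d)(\Sigma_1+\Sigma_2)$. By (12), it remains to prove that
$$V\le d^C/(ab).\tag{15}$$

*Step 4: the variance.* Split $F=F'+F''$ and $G=G'+G''$ into their good and bad parts. Then $G'\le2\psi$, $G''\le1$ and $\int G''=\delta_G$. Hence $\|G\|_2^2\le d^C/b$, and similarly $\|F\|_2^2\le d^C/a$. For any nonnegative pair, Minkowski's inequality gives
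$$V(G,F)=V(F,G)\le\|F\|_2^2\int_I\Big(\sum_\alpha G(x-\alpha)\Big)^2dx.\tag{16}$$
Consequently,
$$V(F,G)\le3\big[V(F',G')+V(F'',G')+V(F,G'')\big]\le3\big[16V(\varphi,\psi)+\delta_F\|G\|_2^2+\delta_G\|F\|_2^2\big],$$
and (15) follows. This proves the theorem for $u,v\ge2N$.

*Step 5: small costs.* If $v<2N$, then $b=N$. By Carathéodory's theorem, replace the weights at each $x$ by at most $\binom{d+2}2$ nonnegative weights with the same moments of degree at most two. The choice is made measurable as in Step 3.

If $u<2N$, then $a=N$. The theorem of [DWW] replaces a finite partition of unity on $I$ by a measurable partition with the same integrals against finitely many given functions. It thus replaces $F$ by the indicator of a bounded fundamental domain with the same moments of degree at most two.

Neither operation affects $M(x)$, admissibility or mass preservation. By (16), $V\le\min\{\|F\|_2^2,\|G\|_2^2\}\le1$. Use the unchanged generator if there is one, and the bound $1$ otherwise. Since $N\le d^C$, we get (15) again. ∎

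LEMMA 2.2. *For all $u,v\ge1$ there are sets $\mathcal A,\mathcal B$, each a centred ball or a product of two, that satisfy* (11) *and* (12).

*Proof.* Suppose first that $A,B>0$ and
$$A^{-2}+B^{-2}\ge\Theta(AB).\tag{17}$$
For $0\le w\le\min\{A^2,B^2\}$, put $q(w)=(1-w/A^2)(1-w/B^2)$. Taking $\rho=w/(AB)$ in the definition of $\Theta$, we get
$$4wq(w)\le4w(1-\rho^2)\big(1-w(1-\rho^2)\big)\le1.$$
The choice $w=\min\{A^2,B^2\}/3$ shows that $2\min\{A,B\}\le\sqrt{27}/2<e$.

Let $\varphi,\psi$ be uniform on balls in $\mathbb R^l$ of volumes $A^l,B^l$. Two balls of radius $r$ with centres at distance $s$ intersect inside a ball of radius $(r^2-s^2/4)^{1/2}$. Since $q(s^2/4)\le\min\{1,s^{-2}\}$,
$$\|\varphi*\psi\|_2^2=\int(\varphi*\varphi)(\psi*\psi)\le\frac1{(AB)^l}\int_0^{2\min\{A,B\}}q(s^2/4)^{l/2}\,ls^{l-1}ds\le\frac{l+1}{(AB)^l}.\tag{18}$$
Moreover,
$$\det(\Sigma_1+\Sigma_2)^{1/2}=\frac{(A^2+B^2)^{l/2}}{\omega_l(l+2)^{l/2}}\le C\sqrt l\,(AB)^l\Big(\frac{A^{-2}+B^{-2}}{2\pi e}\Big)^{l/2}.\tag{19}$$

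Put $U=u^{1/d}$ and $W=v^{1/d}$. We may assume that $U,W\le d$, since truncating them at $d$ increases $\mathcal L_d^{2/d}\ge1$ by at most $2/d$. Let $P=UW$. If $(U,W)$ satisfies (17), take two balls in $\mathbb R^d$ and apply (18), (19) and (4).

Otherwise, by continuity, there are $B<\min\{U,W\}$ and $A=P/B$ with $A^{-2}+B^{-2}=\Theta(P)$. Then $A/B\le P\Theta(P)\le d^2+2$. Let $l$ be the least integer with $A^lB^{d-l}\ge u$. In $\mathbb R^l\times\mathbb R^{d-l}$, let $\mathcal A$ be the product of balls of volumes $A^l,B^{d-l}$, and let $\mathcal B$ be the product of balls of volumes $B^l,A^{d-l}$. Then $u\le a\le(d^2+2)u$ and $ab=uv$. Apply (18) and (19) to each factor of positive dimension. ∎

COROLLARY 2.1. *Consider admissible kernels with nonnegative generators, and any density $f\in W_2^2$.*

(a) *If $uv=e^{o(d)}$, then $L\ge2^{d/2-o(d)}$. Loss at most $d^C2^{d/2}$ is attained at cost $(1,\binom{d+2}2)$.*

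(b) *Loss $L$ requires $uv\ge\big(d/(6\log(\sqrt d\,L))\big)^{d/2}$. For $0<\varepsilon\le1$, loss at most $1+\varepsilon$ is attained at cost $(1,(Cd/\varepsilon)^{d/2})$.*

*Proof.* Part (a) follows from the two theorems, because $\Theta(P)\le\Theta(1)=2$ for $P\ge1$. The choice $\rho=1/(2P)$ gives $\Theta(P)\ge1+1/(2P^2)\ge e^{1/(3P^2)}$, which proves the lower bound in (b).

For the upper bound, let $s^2=d/\varepsilon$, let $F$ be the indicator of the centred unit cube, and put $G=s^{-d}\mathcal E(\cdot/s)*F*F*F$. By Poisson summation, $K$ is admissible and $M(x)=(s^2+1/3)\mathrm{Id}$. Also $V=\|G\|_2^2\le c_ds^{-d}$ and $|\{G\ne0\}|\le(Cs)^d$. Now (7) gives $L\le e^{\varepsilon/6}$. ∎

**3. Signed generators.** A kernel can be nonnegative although its generators change sign. The next theorem limits what such cancellation can achieve.

THEOREM 3.1. *Let $K$ be admissible, of cost $(u,v)$, with $m$ pairs of real generators. Put $P=(muv)^{1/d}$. For every density $f\in W_2^2$,*
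$$L(K,f)\ge\frac1{9\sqrt d}\exp\big(d\,e^{-CP}\big).\tag{20}$$
*If $K$ preserves mass, then also*
$$L(K,f)\ge d^{-1/2}\big(2P-2\sqrt{P^2-1}\big)^{d/2}.\tag{21}$$

Thus bounded loss forces $P\ge c\log d$ for large $d$. For mass preserving kernels with $muv=e^{o(d)}$, the loss is still at least $2^{d/2-o(d)}$.

*Proof.* Move each $(x,y)\in I\times\mathbb R^d$ with $K(x,y)>0$ to $(x-\alpha,y-\alpha)$, where $\alpha$ is the first index that gives a nonzero term in (1). The image $\Omega$ lies in $\bigcup_j\{G_j\ne0\}\times\{F_j\ne0\}$. On $\Omega$ the kernel is a probability density under which $y-x$ has density $k$, and $\int_\Omega K^2=V$. In particular,
$$V\ge1/(uv).\tag{22}$$

After the Fourier transform, the operator with kernel $K$ acts on the fibre over $\xi\in[0,2\pi)^d$ by the matrix
$$Q_\xi(\alpha,\alpha')=\sum_j\hat G_j(\xi+2\pi\alpha)\overline{\hat F_j(\xi+2\pi\alpha')}.$$
This matrix has rank at most $m$, and its diagonal entries have moduli $|\hat k(\xi+2\pi\alpha)|$. By Parseval's identity, $V$ is the mean of $\|Q_\xi\|_{HS}^2$. Comparing the trace norm with the Hilbert–Schmidt norm, we get
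$$(2\pi)^{-d}\|\hat k\|_1\le\sqrt{mV}.\tag{23}$$
If $K$ preserves mass, Schur's test gives $\|Q_\xi\|\le1$, and so $V\le m$. All these facts survive the substitution that makes $\bar M=\sigma^2\mathrm{Id}$.

*Proof of* (21). By enlarging $u$ we may assume that $P>1$. Let $g$ be the centred Gaussian density with covariance $\bar M$, and let $1/2<t<1$. The sharp Young inequality [B] with exponents $1/t,\,1/t,\,1/(2-2t)$ has constant $Y^d$, where
$$Y^2=(2t-1)^{2t-1}t^{-2t}2^{2t-2}.$$
Apply it to each product set and sum over $j$, using $t>1/2$. This gives
$$\int_\Omega g(y-x)^{2-2t}\,dx\,dy\le Y^d(uv)^t.$$
By Jensen's inequality for the density $K$ on $\Omega$, the logarithm of the left side is at least
$$(2-2t)\int k\log g-\int_\Omega K\log K\ge-(1-t)d\log(2\pi e\sigma^2)-\log V.$$
Since $V^{2t-1}\le m^t$, it follows that $\lambda^{2-2t}\ge1/(YP^t)$.

Choose $t=P^2-P\sqrt{P^2-1}$, so that $t^2=P^2(2t-1)$. Then $Y^2P^{2t}=(4(2t-1))^{t-1}$, whence $\lambda^2\ge2\sqrt{2t-1}=2t/P$. Apply (6).

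*Proof of* (20). We may assume that $\lambda\le2$. Put $R^2=d\sigma^2$ and
$$\Phi(w)=\int k(z)\,(|z|/R)^{-dw}\,dz,\qquad0\le\operatorname{Re}w<1.$$
Clearly $|\Phi(it)|\le1$, and $\Phi(1/8)\ge1$ by Jensen's inequality. The Cauchy–Schwarz inequality on $\{|z|<R\}$ gives
$$|\Phi(\tfrac14+it)|\le1+(2V\omega_dR^d)^{1/2}\le3\lambda^{d/2}.\tag{24}$$

Let $s=d(1-w)$. The Fourier transform of the Riesz kernel gives, for $0<\operatorname{Re}w<1$,
$$\Phi(w)=R^{dw}\pi^{d/2}2^s\,\frac{\Gamma(s/2)}{\Gamma((d-s)/2)}\,(2\pi)^{-d}\int\hat k(\xi)|\xi|^{-s}\,d\xi.$$
As $\hat k\in L^1\cap L^\infty$, Stirling's formula shows that $\Phi(w)(1-w)/(2-w)$ extends to a bounded continuous function on $0\le\operatorname{Re}w\le1$.

For real $y\ne0$ we have $|\Gamma(iy)/\Gamma(d/2+iy)|\le2|y|^{-d/2}$. This follows from the functional equation and, for odd $d$, from $|\Gamma(iy)/\Gamma(1/2+iy)|^2=\coth(\pi y)/y$. Hence (22) and (23) give
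$$|\Phi(1+it)|\le2\big(2\pi\sigma^2(mV)^{1/d}/|t|\big)^{d/2}\le2(4P/|t|)^{d/2}.$$

The logarithm of the modulus of a bounded analytic function is at most the Poisson integral of its boundary values. Seen from $1/4+iT$, the line $\operatorname{Re}w=1$ has harmonic measure $1/4$, with density at most $Ce^{-\pi|t-T|}$. Applying this to $\Phi(w)(1-w)/(2-w)$, we find that
$$\log|\Phi(\tfrac14+iT)|\le\frac d8\log\frac{CP}{|T|}\qquad(|T|\ge1).$$
The right side is at most $-d$ for $|T|\ge T_0$, where $T_0$ is a suitable absolute multiple of $P$.

Now use the strip $0<\operatorname{Re}w<1/4$ and the point $1/8$. The harmonic measure on the right boundary has density $2/\cosh(4\pi t)$. By (24),
$$0\le\log\Phi(1/8)\le\tfrac12\log(3\lambda^{d/2})-\frac d\pi e^{-4\pi T_0}.$$
Thus $9\lambda^d\ge\exp(de^{-CP})$, and (6) completes the proof. ∎

The order $P\asymp\log d$ is attained. By Corollary 2.1(b), nonnegative generators cannot attain it.

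THEOREM 3.2. *For $0<\varepsilon\le1$ and $d\ge2$ there is an admissible, mass preserving kernel with $m\le2$ and compactly supported real generators, of cost $(C^d,(C_\varepsilon\log d)^d)$, such that $L(K,f)\le1+\varepsilon$ for all densities $f\in W_2^2$. Here $C_\varepsilon$ depends only on $\varepsilon$.*

*Proof.* The kernel in the proof of Corollary 2.1(b) covers bounded $d$, so we assume $d$ large in terms of $\varepsilon$. Let $B_r$ be the centred ball of radius $r$. Put $\delta=D^{-d}$, where the absolute constant $D$ is chosen last. Let $N$ be the least integer exceeding $C_Dd/\varepsilon$, with $C_D$ large in terms of $D$. The constants $C,c$ below do not depend on $D$ or $\varepsilon$.

*Step 1: the lattice.* The dual of a random lattice has the same distribution. Applying Siegel's theorem to a ball of volume $1/3$, we find a lattice $\Lambda$ of covolume one such that neither $\Lambda$ nor its dual has a nonzero point in $B_\kappa$, where $\kappa=c\sqrt d$. By packing, any ball of radius $t\sqrt d$, $t\ge1$, contains at most $(Ct)^d$ points of $\Lambda$.

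*Step 2: a band limited profile.* Following Ingham [I], let $\mu$ be the probability density on $\mathbb R$ proportional to
$$\prod_{j=1}^N\Big(\frac{\sin(Nt/j)}{Nt/j}\Big)^2.$$
Its spectrum lies in $[-\tau,\tau]$, where $\tau=2N(1+\log N)$. The product is at least $c$ for $|t|\le1/N$. It is at most $(l!/|Nt|^l)^2$ with $l=\min\{N,\lfloor N|t|\rfloor\}$. Hence $\mu(t)\le CN(1+|t|)^{-N}$.

Let $g_0(r)=(1-r^2)_+$ and $g=g_0*\mu$. For $r\ge0$,
$$|g(r)-g_0(r)|\le2\int_{|t|\ge(r-1)_+}|t|\,\mu(t)\,dt\le\frac CN\max\{1,r\}^{-N/2}.\tag{25}$$
Let $\nu$ be the measure with density $d\,r^{d-1}$ on $(0,\infty)$. Then $\int g_0\,d\nu$ and $\|g_0\|_{L^2(\nu)}$ are of order $1/d$, while $\int(r^2-1)g_0\,d\nu=O(d^{-2})$. By (25), replacing $g_0$ by $g$ changes these three quantities by $O(1/N)$, $O(1/N)$ and $O(1/(Nd))$.

Put $R=\tau/\kappa$, and let $\psi$ be the probability density proportional to $g(|x|/R)$, with covariance $s^2\mathrm{Id}$. The preceding estimates give
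$$s^d\|\psi\|_2^2\le(1+Cd/N)\,c_d,\qquad\psi(x)\le\frac{Cd}{|B_R|}\max\{1,|x|/R\}^{-N/2}.\tag{26}$$
They also give $s^2\ge cR^2/d$, $\|\psi\|_2^2\ge c/|B_R|$, and $\psi\ge c/|B_R|$ on $B_{R/2}$. The spectrum of $\psi$ lies in $B_\kappa$, since $\psi$ is a superposition of the functions $\cos(t|x|)$ with $|t|\le\kappa$.

*Step 3: an exact factorization.* Let $\hat\varphi$ be the indicator of $B_{3\kappa/2}$ convolved eight times with the uniform density on $B_{\kappa/16}$. Then $\hat\varphi=1$ on $B_\kappa$ and $\hat\varphi=0$ outside $B_{2\kappa}$. The Bessel bound $|J_{d/2}|\le1$ gives
$$|\varphi(x)|\le\min\{1,C\sqrt d/|x|\}^{4d}.$$
By Poisson summation,
$$\sum_\alpha\varphi(y-\alpha)\psi(x-\alpha)=\psi(x-y),\qquad\sum_\alpha\varphi(y-\alpha)=1,\qquad\sum_\alpha(\psi pp^T)(x-\alpha)=\mathrm{Id},\tag{27}$$
where $p(z)=(1,z/s)$.

*Step 4: truncation.* Sum over dyadic shells, using Step 1. This gives $\sum_\alpha|\varphi(y-\alpha)|\le C^d$. For $r_0=CD\sqrt d$, which is at most $R$, it also gives
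$$\sum_{|y-\alpha|>r_0}|\varphi(y-\alpha)|\le\delta,\qquad\sum_{|x-\alpha|>2R}(\psi|p|^2)(x-\alpha)\le\delta.$$
The last bound uses (26) and the choice of $C_D$, as does the bound $\psi\le\delta/|B_R|$ outside $B_{2R}$.

Let $F_1$ be $\varphi1_{B_{r_0}}$ divided by its periodization. It is even and its shifts sum to one. Let $G_1$ be obtained from $\psi1_{B_{2R}}$ by the correction (13), which here is a factor $1+O(\sqrt d\,\delta)$. The kernel $K_1$ of this pair reproduces affine functions, preserves mass, and vanishes for $|x-y|>3R$. By (27),
$$|K_1(x,y)-\psi(x-y)|\le C^d\delta/|B_R|.\tag{28}$$

*Step 5: positivity.* Let $F_2$ be the indicator of the Voronoi cell of $\Lambda$. This cell lies in $B_{r_0}$, because the shifts of $F_1$ sum to one. Construct $G_2$ like $G_1$, with $8R$ in place of $R$. The kernel $K_2$ of this pair is admissible and preserves mass. It is at most $Cd/|B_R|$, it vanishes for $|x-y|>17R$, and it is at least $c8^{-d}/|B_R|$ for $|x-y|\le3R$.

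By (28), there is $\eta=C^d\delta$ such that $K=(1-\eta)K_1+\eta K_2$ satisfies
$$0\le K(x,y)\le\psi(x-y)+\frac{C^d\delta}{|B_R|}\,1_{B_{17R}}(x-y).$$
Hence $K$ is admissible, $V\le(1+C^d\delta)\|\psi\|_2^2$ and $M(x)\le(1+C^d\delta)s^2\mathrm{Id}$. Choose $D$ so that every term $C^d\delta$ above is at most $4^{-d}$. Then (7) and (26) give
$$L\le(1+Cd/N)(1+4^{-d})^{1+d/2}\le1+\varepsilon.$$
Finally, the $F_j$ are supported in $B_{r_0}$ and the $G_j$ in $B_{16R}$, and $R\le C_\varepsilon\sqrt d\log d$. This gives the stated cost. ∎

REMARKS. 1. Formula (5) has two regimes. For $u=v$, the first term attains the maximum exactly when $u\le(27/16)^{d/2}$. Beyond this value, the generators built from Lemma 2.2 smooth mainly in complementary groups of coordinates.

2. The classical estimators are exponentially far from optimal at their own cost. The multilinear frequency polygon has $\lambda=\sqrt{2\pi e}/3>1.37$, whereas $\mathcal L_d(1,2^d)^{1/d}=\sqrt5/2<1.12$. The multilinear Ciesielski–Durrmeyer estimator has $\lambda=\sqrt{\pi e/6}>1.19$, whereas $\mathcal L_d(2^d,2^d)^{1/d}<1.016$.

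3. The loss is defined through AMISE, so $n\to\infty$ in each fixed dimension. The cost refers to coefficients kept ready for evaluation after every observation; a batch transformation of the whole array is a different model. The lattices are not explicit. For signed generators, we have not determined the exact exponent of the loss at intermediate exponential costs.
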